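# A Linear-to-Quadratic Degree Jump at the Koszul–Young Threshold for Tensors with Few Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the symmetric rank detection theorem of [LW], which uses $q=2p+1$ slices of an $n\times n\times n$ tensor to reach rank $(2-\frac1{p+1})n-O(p)$. For each fixed $p\ge2$, the least degree of a nonzero polynomial in those slices that vanishes in rank $r$ jumps from $\Theta(n)$ to $\Theta(n^2)$ as $r/n$ crosses $2-\frac1{p+1}$. The same holds for $q\times n\times n$ tensors without symmetry. Above the threshold, the least degree is $\Theta(r^2/q)$ when $q$ is at most a small multiple of $\sqrt r$ and $r\le(\frac12-\varepsilon)qn$. For polynomials in all entries of a symmetric tensor, we prove the lower bound $(r-2n)^{5/4}/32$ for $r>2n$.

## 1 Introduction

In [LW], Luo and Wein adapted the Koszul–Young flattening of [LO13, KMW24] to symmetric tensors

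$$T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)}.$$

Their matrix reads $q=2p+1$ slices of $T$. For generic components, its rank determines $r$ up to $\tau_q n-O(q)$, where

$$\tau_q:=\frac{2q}{q+1}=2-\frac1{p+1}.$$

Could a different matrix, perhaps a nonlinear one, do better? Any polynomial matrix whose rank detects $r$ has a minor that is an *equation for rank $r$*: a nonzero polynomial vanishing on all sums of $r$ rank-1 terms. We therefore study the least degree of such an equation.

For fixed odd $q\ge5$, we show that this degree is $\Theta(n)$ when $r/n$ is slightly below $\tau_q$, and $\Theta(n^2)$ when it is slightly above (Theorem 3.1). So the constant of [LW] is optimal among all equations of degree $o(n^2)$ in $q$ slices. The theorem also determines the degree above the threshold, up to a constant factor, when $q$ grows as fast as a small multiple of $\sqrt r$ and $r\le(\frac12-\varepsilon)qn$. For equations that may use every entry, we show that rank $(2+\varepsilon)n$ requires degree $\Omega(n^{5/4})$ (Theorem 3.3). These results are unconditional. They bound degree, and are not lower bounds on running time.

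Earlier barriers concern particular ways of producing equations. Linear flattenings, analyzed by subadditivity of rank, stop at $O(n)$ [EGOW18, Buc26]. Lovitz [Lov26] sharpened this to $\tau_n n$ for $n\times n\times n$ tensors. Kothari, Moitra, and Wein [KMW24] proved an $O(n)$ barrier for constant-degree flattenings whose rank is additive, and pointed out that non-additive flattenings are not covered. Nonlinear flattenings can give equations that linear ones miss [DM26]. For arbitrary equations, Kumar and Volk [KV20] proved polynomial upper bounds on the degree by counting dimensions. The only general lower bound we know of is $r+1$ [LM04]; see [HIL13] for small formats.

Our proof starts from the leading term of an equation along the low-rank tensors, which is invariant under translation by tangent vectors. A norm computation shows that this term has small degree once $r$ is a constant factor above $\tau_q n$. This step is in the spirit of the first-order argument of [FR04] and the moment inequality of [Lov26], both of which concern linear spaces of matrices. We then remove the remaining degree by induction, eliminating one band of coordinates at a time.

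## 2 Equations for Rank Detection

We work over $\mathbb C$, which gives the same equations as working with real components. Write $\tau=\tau_q$ for any $q\ge1$. We consider three settings.

* **(S)** Symmetric $n\times n\times n$ tensors, with rank-1 terms $a^{\otimes3}$. An equation may use only the entries $T_{ijk}$ with $i\le q$, where $q<n$.
* **(P)** Tensors of format $q\times n\times n$ with symmetric slices, with rank-1 terms $z\otimes yy^\top$.
* **(G)** General $q\times n\times n$ tensors, with rank-1 terms $z\otimes xy^\top$.

Most of the work takes place in (P). Let $U_n$ be the space of tuples $T=(Q_1,\dots,Q_q)$ of symmetric $n\times n$ matrices. With symbolic vectors $z^{(\ell)},y^{(\ell)}$, put

$$R_s:=\sum_{\ell=1}^s z^{(\ell)}\otimes y^{(\ell)}y^{(\ell)\top}.$$

Let $\operatorname{ord}_s(f)$ be the least degree in $T$ of a monomial of $f(T+R_s)$, and define

$$m(n,D,s):=\max\{\operatorname{ord}_s(f): f\ne0\text{ a polynomial on }U_n,\ \deg f\le D\}.$$

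Thus $m(n,D,s)=0$ exactly when rank $s$ has no equation of degree at most $D$.

The group $GL_n$ acts on polynomials on $U_n$. We identify a form of degree $D$ with a tensor in $(\mathbb C^q\otimes\mathbb C^n\otimes\mathbb C^n)^{\otimes D}$. Each of the $D$ *factors* has two $\mathbb C^n$ *slots*, called siblings. The tensor is invariant under permuting factors and under exchanging siblings. The Lie algebra element $E_{ij}$ replaces an index $j$ by $i$. A *highest weight vector* (HWV) is a nonzero weight vector killed by every $E_{ij}$ with $i<j$. Its weight is a partition $\lambda$, where $\lambda_i$ counts the occurrences of the index $i$.

We use three standard facts.

* **(F1)** If $f$ is an equation for rank $r\ge s$, then every nonzero coefficient of $f(T+R_s)$, viewed as a polynomial in $z,y$, is an equation for rank $r-s$. An equation on $U_n$ is also an equation on $U_{n'}$ for $n'\ge n$.
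* **(F2)** In each setting, an equation for rank $r$ has degree greater than $r$. Indeed, in a basis of rank-1 tensors, a monomial of degree at most $r$ involves at most $r$ coordinates.
* **(F3)** The equations for rank $r$, together with $0$, form a $GL_n$-module. Every weight of an irreducible module is dominated by its highest weight. So if an equation of degree at most $D$ has a monomial in which the last $b$ indices occur $\mu$ times in total, then there is an HWV equation of degree at most $D$ in which they occur at most $\mu$ times.

**Lemma 2.1.** *Let $v_1,\dots,v_n$ lie in a polynomial representation of $GL_n$ with a unitarily invariant inner product. Then*

$$\sum_{i,k}\langle v_i,E_{ki}v_k\rangle\ge-(n-1)\sum_i\|v_i\|^2.$$

*Proof.* The left side is the quadratic form of the split Casimir operator $\sum e_{ik}\otimes E_{ki}$ at $\sum e_i\otimes v_i$. By Pieri's rule, $\mathbb C^n\otimes S_\lambda$ is a sum of modules $S_{\lambda+e_j}$ with $j\le n$. On such a summand the operator is the scalar $\lambda_j+1-j\ge1-n$. $\square$

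The next lemma is the source of the constant $\tau_q$. Extend a polynomial in a symmetric matrix $Q$ to all matrices by composing with $Q\mapsto(Q+Q^\top)/2$. Write $\partial_{ij}=\partial/\partial Q_{ij}$, and set

$$N_{\ell j}:=\sum_i y_i^{(\ell)}\partial_{ij},\qquad M_\ell:=\sum_{i,j}y_i^{(\ell)}y_j^{(\ell)}\partial_{ij}.$$

**Lemma 2.2.** *Let $G\neq0$ be a polynomial in a symmetric $n\times n$ matrix $Q$, vectors $y^{(\ell)}$ for $\ell\in I$, and possibly other variables. Suppose $G$ is homogeneous of degree $d_\ell$ in $y^{(\ell)}$. Suppose also that $M_\ell G=0$ for all $\ell\in I$, and that $N_{\ell j}G=0$ for all $j$ and all $\ell$ in a subset $J\subseteq I$. Then*

$$(|I|+|J|-2n+2)\deg_Q G\le\frac12\sum_{\ell\in I}d_\ell^2.$$

*Proof.* Replace $G$ by its component of top degree $m$ in $Q$. Use the inner product in which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$, so that multiplication by a variable is adjoint to differentiation. Normalize $\|G\|=1$ and put $G_{ij}=\partial_{ij}G$. Then $G_{ij}=G_{ji}$ and $\sum\|G_{ij}\|^2=m$.

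Fix $\ell$, and write $y=y^{(\ell)}$ and $D_i=\partial/\partial y_i$. Then

$$\mathcal E_\ell:=\sum_j\|N_{\ell j}G\|^2=m+\Omega_\ell,\qquad \Omega_\ell:=\sum_{i,j,k}\langle G_{ij},y_kD_iG_{kj}\rangle .$$

Put $Y=\sum_{i,j,k,l}\langle D_kD_lG_{ij},D_iD_jG_{kl}\rangle$. Commuting derivatives past variables gives

$$\|M_\ell G\|^2=2m+4\Omega_\ell+Y,\qquad \|M_\ell^*G\|^2=d_\ell(d_\ell-1)+Y.$$

The first quantity is zero and the second is nonnegative. Hence $\mathcal E_\ell\le m/2+d_\ell^2/4$. For $\ell\in J$ we have $\mathcal E_\ell=0$.

On the other hand, apply Lemma 2.1 for each $j$, with $v_i=G_{ij}$ and $E_{ki}=\sum_{\ell\in I}y_k^{(\ell)}\partial/\partial y_i^{(\ell)}$. This gives $\sum_\ell\Omega_\ell\ge-(n-1)m$. Therefore

$$(|I|-n+1)m\le\sum_{\ell\in I}\mathcal E_\ell\le\frac{(|I|-|J|)m}2+\frac14\sum_{\ell\in I}d_\ell^2.\qquad\square$$

**Lemma 2.3.** *If $u\ge1$ is an integer and $s\ge\tau n+2u$, then $m(n,D,s)\le qD^2/(2u^2)$.*

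*Proof.* Let $f\ne0$ have degree at most $D$, and let $F$ be the part of $f(T+R_s)$ of lowest degree in $T$. Differentiating $f(T+R_s)$ in a coordinate of $z$ or $y$ is the same as differentiating in $T$ along the corresponding derivative of $R_s$. The first operation preserves degree in $T$, while the second lowers it. So the second kills $F$. Writing a superscript $\alpha$ for operators on the slice $Q_\alpha$, we obtain

$$M_\ell^\alpha F=0,\qquad \sum_\alpha z_\alpha^{(\ell)}N^\alpha_{\ell j}F=0.\tag{1}$$

These identities hold for each component of $F$ that is homogeneous in every $y^{(\ell)}$. Take a nonzero such component, with degrees $d_\ell$. Then $\sum d_\ell\le2D$. Let $I$ index the $s-u$ smallest degrees, and let $S$ be their sum. Each of them is at most $(2D-S)/u$, so

$$\sum_{\ell\in I}d_\ell^2\le S(2D-S)/u\le D^2/u.$$

Partition $I$ into sets $J_1,\dots,J_q$, each of size at least $|I|/q-1$. Expand our component in the variables $z$ around a point with $z^{(\ell)}=e_\alpha$ for $\ell\in J_\alpha$. Let $G$ be a nonzero Taylor coefficient of lowest order. By (1), $M_\ell^\alpha G=0$ for all $\ell,\alpha$, and $N_{\ell j}^\alpha G=0$ for $\ell\in J_\alpha$.

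Since $(1+1/q)\tau=2$, we have $|I|+|J_\alpha|-2n+2\ge u$. Lemma 2.2 gives $\deg_{Q_\alpha}G\le D^2/(2u^2)$. Now sum over $\alpha$. $\square$

When $D$ is a small multiple of $n^2/q$, Lemma 2.3 reduces the degree only by a constant factor. Applying it again would cost another $\tau n$ terms. To avoid this cost, we cut the coordinates into bands. The same rank-1 terms will remove what is left in one band and most of the degree in the next.

For the next three lemmas, fix a sufficiently small absolute constant $\theta_0$ and assume

$$n=eb,\qquad 0<\theta\le\theta_0,\qquad 1\le e\le1/\theta,\qquad b\ge\theta^{-3},\qquad D\le\theta^4b^2,\tag{2}$$

where $e,b$ are integers. The *band* is the set of the last $b$ indices. The *band weight* of a monomial is the number of band indices occurring in its $T$-variables. For $c=0,1,2$, let $\pi_c$ project $U_n$ onto the entries with exactly $c$ band indices. Put

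$$n_1:=\lfloor(1+5\theta)b\rfloor,\qquad n_2:=\lfloor5b/e\rfloor.$$

**Lemma 2.4.** *Assume (2), and let $f$ be an HWV on $U_n$ of degree at most $D$. Under $GL_n\times GL_n$ acting on $S$ and $S'$, the polynomial*

$$F(T,S,S'):=f(\pi_0T+\pi_1S+\pi_2S')$$

*has a nonzero component of some type $(\kappa,\kappa')$, where $\kappa$ has at most $n_1$ rows and $\kappa'$ has at most $n_2$ rows.*

*If $e=2$, the same holds for every nonzero form $f$ of degree at most $D$ that depends only on $\pi_1T$.*

*Proof.* We choose a component at random, with probability equal to its squared norm, and bound the chance that it has too many rows.

*Step 1: counting antisymmetric tuples.* For an ordered tuple $\mathbf p$ of $t$ distinct slots, let $A_{\mathbf p}$ be the orthogonal projection that antisymmetrizes them. Fix a set of slots. On its isotypic component with column lengths $\nu_1\ge\nu_2\ge\cdots$, the operator $\sum_{\mathbf p}A_{\mathbf p}$ is the scalar

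$$h_t^*(\nu)=\sum_{\alpha_1\le\dots\le\alpha_t}\ \prod_{a=1}^t(\nu_{\alpha_a}-t+a).$$

This is the dimension formula for skew diagrams [OO97, Theorem 8.1], applied to the transposed diagram and a single row of length $t$.

Reading a product from right to left, its factors start nonnegative and drop by at most one at each step. So each product lies between $0$ and $\prod_a\nu_{\alpha_a}$. In particular,

$$h_t^*(\nu)\ge(\nu_1-t+1)^t\quad\text{if }\nu_1\ge t.\tag{3}$$

Suppose there are at most $2D$ slots, with values in a space of dimension $N\ge b$. With $x=(1-\theta)/N$, we get

$$h_t^*(\nu)\le x^{-t}\prod_\alpha(1-x\nu_\alpha)^{-1}\le\Gamma\Big(\frac N{1-\theta}\Big)^t=:H_t(N),\qquad\Gamma:=\exp\Big(\frac{2D}{\theta b}\Big).\tag{4}$$

*Step 2: the chance of lying in the band.* Put $\varphi=(1+\theta)/e$. Let $v$ be a highest weight tensor with at most $2D$ slots, with no symmetry assumed. We claim that projecting $t$ given slots onto the band multiplies $\|v\|^2$ by at most $\varphi^t$.

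This is trivial if $e=1$, so let $e\ge2$. Let $\lambda$ be the weight of $v$, and expand $v=\sum_a e_a\otimes v_a$ in one slot. Below, $i,i'$ are band indices and $j\le n-b$. From $E_{ji}v=0$ we get $E_{ji}v_{i'}=0$ and $E_{ji}v_j=-v_i$.

Put $P=\sum_i\|v_i\|^2$ and $w=\sum_iE_{ij}v_i$. Then $\langle w,v_j\rangle=-P$. By the commutation relations and Lemma 2.1 for $GL_b$,

$$\|w\|^2=\lambda_jP-\sum_{i,i'}\langle v_i,E_{i'i}v_{i'}\rangle\le(\lambda_j+b)P.$$

Cauchy–Schwarz gives $\|v_j\|^2\ge P/(\lambda_j+b)$. The average of $\lambda_j$ over $j\le n-b$ is at most $2D/b\le\theta b$. By convexity,

$$\|v\|^2\ge P\Big(1+\frac{n-b}{(1+\theta)b}\Big)\ge P/\varphi.$$

Each $v_i$ is again killed by all $E_{ji'}$ and has the same weights $\lambda_j$. Nothing else was used, so we may iterate. This proves the claim.

*Step 3: moments.* Regard $f$ as a unit tensor. Decompose it orthogonally as $\sum f_\omega$, where $\omega$ records how many band indices each factor has. Call this number the *class* of the factor. Decompose each $f_\omega$ further by the type $\kappa$ of its class-1 slots and the type $\kappa'$ of its class-2 slots. The squared norms give a probability distribution on pairs $(\kappa,\kappa')$. Every pair in its support occurs in $F$, because the $f_\omega$ represent the multihomogeneous parts of $F$. Let $\nu,\nu'$ be the column lengths of $\kappa,\kappa'$.

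A tuple containing two siblings contributes zero to the sums in Step 1, so we consider only slots in distinct factors. Note that $A_{\mathbf p}f$ is a highest weight tensor or zero. Applying Step 2 to the slots of $\mathbf p$ and their siblings, and then (4), gives

$$\mathbb E\,h_t^*(\nu')\le\varphi^{2t}H_t(n)\le\Gamma(2b/e)^t.\tag{5}$$

For $\nu$, refine $f_\omega=\sum f_\eta$, where $\eta$ records exactly which slots lie in the band. Let $\mathbf p$ lie in distinct class-1 factors. The vectors $A_{\mathbf p}f_\eta$ are mutually orthogonal, because for fixed $\omega$ the slots outside $\mathbf p$ determine $\eta$.

Let $\mathbf p'$ consist of the $a$ band slots of $\mathbf p$, and let $\mathbf p''$ consist of the others. A permutation that mixes these two sets takes $f_\eta$ to a vector orthogonal to $f_\eta$. Hence

$$\|A_{\mathbf p}f_\eta\|^2=\binom ta^{-1}\|A_{\mathbf p'}A_{\mathbf p''}f_\eta\|^2.$$

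The binomial coefficient cancels the number of interleavings of $\mathbf p'$ and $\mathbf p''$. By (4), the sum over $\mathbf p'$ is at most $H_a(b)\|A_{\mathbf p''}f_\eta\|^2$. All siblings of $\mathbf p''$ lie in the band. So Step 2 and (4) bound the sum of $\|A_{\mathbf p''}f_\eta\|^2$, over all patterns $\eta$ and all such $\mathbf p''$, by $\varphi^{t-a}H_{t-a}(n)$. Therefore

$$\mathbb E\,h_t^*(\nu)\le\sum_{a=0}^tH_a(b)\,\varphi^{t-a}H_{t-a}(n)\le(t+1)\Gamma^2\Big(\frac{1+\theta}{1-\theta}\,b\Big)^t.\tag{6}$$

*Step 4: tails.* Apply Markov's inequality and (3), with $t=\lceil b/e\rceil$ in (5) and $t=\lceil\theta b\rceil$ in (6). For small $\theta$ we have $\frac{1+\theta}{(1-\theta)(1+4\theta)}\le1-\theta$, so

$$\Pr[\nu_1'>n_2]\le\Gamma\,2^{-\theta b},\qquad \Pr[\nu_1>n_1]\le(\theta b+2)\Gamma^2\exp(-\theta^2b).$$

By (2), $\Gamma\le\exp(2\theta^3b)$ and $b\ge\theta^{-3}$. The two probabilities thus sum to less than $1$ if $\theta_0$ is small enough.

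In the last statement of the lemma, $\kappa'$ is empty and the slots $\mathbf p''$ take values in a space of dimension $b$. We may therefore use $H_{t-a}(b)$ in place of $\varphi^{t-a}H_{t-a}(n)$. This gives the final bound in (6) without Step 2. $\square$

Let $w_s(f)$ be the least band weight of a monomial of $f(T+R_s)$.

**Lemma 2.5.** *Assume (2). Let $f$ be an HWV on $U_n$ of degree at most $D$ and band weight $\mu$, and put $D'=\min(\mu,D)$. Then*

$$w_{s_1+s_2}(f)\le m(n_1,D',s_1)+2m(n_2,D',s_2).$$

*Proof.* Write $a_c=m(n_c,D',s_c)$. By Lemma 2.4, the span of the translates of $F$ contains a nonzero polynomial $F'$ that uses only the leading $n_1\times n_1$ blocks of $S$ and the leading $n_2\times n_2$ blocks of $S'$. It has degree at most $D'$ in each of $S,S'$.

Add $s_1$ symbolic rank-1 terms to $S$, and $s_2$ others to $S'$. Applying the definition of $m$ first to $S$ and then to $S'$, we see that $F'$ acquires a monomial of degree at most $a_1$ in $S$ and at most $a_2$ in $S'$. The polynomials that acquire no such monomial form a $GL_n\times GL_n$-module. Hence $F$ acquires one too.

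Split $y^{(\ell)}=x^{(\ell)}+\xi^{(\ell)}$, where $\xi^{(\ell)}$ is the band part. Suppressing superscripts, we have shown that

$$f\Big(T+\sum_{\ell\le s_1}z\otimes(x\xi^\top+\xi x^\top)+\sum_{\ell>s_1}z\otimes\xi\xi^\top\Big)$$

has a monomial of band weight at most $a_1+2a_2$. This polynomial is obtained from $f(T+R_{s_1+s_2})$ in three steps. Set $x^{(\ell)}=0$ for $\ell>s_1$. Replace $T$ by $T-\sum z\otimes xx^\top$. Finally, replace $(z,x)$ by $(\gamma z,x/\gamma)$ for $\ell\le s_1$ and let $\gamma\to0$. None of these steps creates a new band weight. $\square$

The following lemma lets one set of rank-1 terms work on two bands.

**Lemma 2.6.** *Let $e\ge2$. Let $f$ be an HWV on $U_{eb}$ of degree at most $D$ and band weight $\mu$, which is an equation for rank $r\ge s$. Suppose that $w_s(f)=0$, and that $w_s(g)\le\beta$ for every HWV $g$ on $U_{(e-1)b}$ of degree at most $D$. Then there is an HWV equation for rank $r-s$ on $U_{(e-1)b}$, of degree at most $D$ and band weight at most $\beta+4\mu$.*

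*Proof.* Split $y=x+\xi$ as above. For $T\in U_{(e-1)b}$, define

$$G(z,x,\xi;T):=f\Big(T+\sum_{\ell\le s}z\otimes(x\xi^\top+\xi x^\top+\xi\xi^\top)\Big).$$

For any polynomial $K(z,x,\xi;T)$, write $\widehat K=K(z,x,\xi;T+\sum z\otimes xx^\top)$. Let $w(K)$ be the least band weight in $\widehat K$, now using the band of $U_{(e-1)b}$. We have $\widehat G=f(T+R_s)$, which is nonzero on $U_{(e-1)b}$ because $w_s(f)=0$.

Since $f$ is an eigenvector of the Borel subgroup, the span of the polynomials $G(z,x,\xi;\cdot)$ is stable under the Borel subgroup of $GL_{(e-1)b}$. It therefore contains an HWV $g$. By hypothesis, $w(g)\le\beta$.

If $v$ is a coordinate of $z$ or $x$, the chain rule expresses $\widehat{\partial_vK}$ as $\partial_v\widehat K$ minus a first derivative of $\widehat K$ in $T$. So $w(\partial_vK)\ge w(K)-2$. Differentiating in $\xi$, or multiplying by a polynomial in $z,x,\xi$, does not lower $w$.

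A monomial of $f$ has at most $\mu$ entries meeting the band, so $G$ has degree at most $2\mu$ in $(z,x)$. By Taylor's formula, $g$ is a combination of derivatives of $G$ of order at most $2\mu$ in $(z,x)$, with coefficients that are polynomials in $z,x,\xi$. Hence $w(g)\ge w(G)-4\mu$, and so $w(G)\le\beta+4\mu$. Apply (F1) and (F3) to a coefficient of $\widehat G$ attaining $w(G)$. $\square$

Put $\psi(\delta)=\log\log(1/\delta)/\log(1/\delta)$.

**Lemma 2.7.** *There are absolute constants $C,\delta_0>0$ such that $m(n,D,r)=0$ whenever*

$$0<\delta\le\delta_0,\qquad qD\le\delta n^2,\qquad r\ge(\tau+C\psi(\delta))n.$$

*Proof.* We induct on $n$, for all $\delta,D,r$ at once. The constant $C$ is fixed at the end, and $\delta_0$ is then taken small enough for the estimates below, including $C\psi(\delta)\le1$.

If $D\le n$, the claim follows from (F2). So assume $D>n$, which forces $n>1/\delta$. Set

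$$L=\lfloor\tfrac14\log(1/\delta)\rfloor,\quad\theta=\frac1{L+1},\quad b=\lceil n/L\rceil,\quad u=\lfloor\theta^2b\rfloor,\quad\tau'=\tau+C\psi(\delta^{3/2})+2\theta.$$

Then (2) holds in dimension $eb$ for each $1\le e\le L+1$. The corresponding numbers $n_1,n_2$ all lie between $\theta b$ and $5b<n$. Define

$$s(e)=\lceil\tau'n_1\rceil+\lceil10\tau'b/e\rceil,\qquad\beta=\frac{3qD^2}{2u^2}.$$

We record two consequences of Lemma 2.5.

(i) If $e\ge2$, every HWV $g$ on $U_{(e-1)b}$ of degree at most $D$ has $w_{s(e)}(g)\le\beta$. This follows from Lemma 2.3, since $5b/(e-1)\le10b/e$, and $\tau'N\ge\tau N+2u$ whenever $N\ge\theta b$.

(ii) Every HWV $f$ on $U_{eb}$ of degree at most $D$ and band weight $\mu\le4^L\beta$ has $w_{s(e)}(f)=0$. Indeed, $n\le b/\theta$, $u\ge\theta^2b/2$ and $4^L\le\delta^{-0.35}$, so

$$q\mu\le6\cdot4^L\delta^2\theta^{-8}b^2\le\delta^{3/2}(\theta b)^2.$$

Thus the induction hypothesis, with parameter $\delta^{3/2}$, applies in dimensions $n_1$ and $n_2$.

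Next we count terms. Since $\psi(\delta^{3/2})\le\frac34\psi(\delta)$ and $\tau'\le4$,

$$\sum_{e=1}^{L+1}s(e)\le\tau'n\Big(1+O\Big(\frac{\log L}L\Big)\Big)\le\Big(\tau+\tfrac34C\psi(\delta)+C'\psi(\delta)\Big)n$$

for an absolute constant $C'$. With $C=4C'$, this is at most $r$.

Suppose now that rank $r$ has an equation of degree at most $D$ on $U_n$. Since $n\le Lb$, (F1) and (F3) give an HWV equation on $U_{(L+1)b}$ of band weight $0$. Apply Lemma 2.6 with $s=s(e)$ for $e=L+1,L,\dots,2$. At each step the band weight $\mu$ becomes at most $\beta+4\mu$, so it never exceeds $4^L\beta$. Hence (i) and (ii) supply the hypotheses throughout.

We end with an equation $f$ on $U_b$ for a rank that is at least $s(1)$. By (ii), $w_{s(1)}(f)=0$. Every index of $U_b$ lies in the band, so this says $f(R_{s(1)})\ne0$, a contradiction. $\square$

The last lemma is needed only for equations that use all slices. It combines the hypergraph description of highest weight vectors, as in [BI13], with a tropical degeneration in the style of [Dra08].

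**Lemma 2.8.** *An HWV on symmetric $n\times n\times n$ tensors whose weight $\lambda$ has $H\ge1$ columns is not an equation for rank $18H^2$.*

*Proof.* Let $f$ be the HWV and $\nu_1,\dots,\nu_H$ the column lengths of $\lambda$. Consider the $GL_H$-equivariant map of exterior algebras

$$\phi_R:\Lambda(\Lambda^3\mathbb C^H)\to\Lambda(\mathbb C^H\otimes\mathbb C^R),\qquad t_{\alpha\beta\gamma}\mapsto\sum_{\ell=1}^R\zeta_{\alpha\ell}\zeta_{\beta\ell}\zeta_{\gamma\ell}.$$

The weight-$\nu$ part of the target is $\bigotimes_\alpha\Lambda^{\nu_\alpha}\mathbb C^R$. Define a linear map $\rho_R$ on it by

$$\prod_\alpha\zeta_{\alpha\ell_{\alpha,1}}\cdots\zeta_{\alpha\ell_{\alpha,\nu_\alpha}}\longmapsto\prod_\alpha\det\big(a_i^{(\ell_{\alpha,j})}\big)_{i,j\le\nu_\alpha}.$$

By Schur–Weyl duality, $f$ is a combination of polynomials obtained by distributing the slots of a tensor power of $T$ among determinants of sizes $\nu_\alpha$. Such a distribution assigns a triple of columns to each factor. Its value at $\sum_{\ell\le R}(a^{(\ell)})^{\otimes3}$ is the image under $\rho_R\phi_R$ of the product of the corresponding generators $t$, up to a sign independent of $R$. So there is an element $\Phi$ of weight $\nu$ with

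$$f\Big(\sum_{\ell\le R}(a^{(\ell)})^{\otimes3}\Big)=\rho_R\phi_R(\Phi)\quad\text{for every }R.$$

The map $\rho_R$ is $GL_R$-equivariant, with image $S_\lambda\mathbb C^R$. Skew Howe duality [How95] states that $\Lambda(\mathbb C^H\otimes\mathbb C^R)=\bigoplus_\kappa S_{\kappa^\top}\mathbb C^H\otimes S_\kappa\mathbb C^R$. Thus $\rho_R$ kills exactly the vectors whose $GL_H$-isotypic component of type $\nu$ is zero. Since $f\ne0$, that component of $\Phi$ is nonzero. It therefore suffices to make $\phi_R$ injective for some $R\le18H^2$.

We have $H\ge3$, as otherwise there are no generators $t$. Choose a prime $P$ with $H\le P\le2H$. Label the columns $0,\dots,H-1$ and, following [ET41], put $\sigma_\alpha=(\alpha,\alpha^2\bmod P)$. The sum $\sigma_\alpha+\sigma_\beta$ determines $\{\alpha,\beta\}$. So distinct triples with the same sum $\sigma=\sigma_\alpha+\sigma_\beta+\sigma_\gamma$ are disjoint.

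Let $\ell$ range over the $R=9HP$ integer points of $[0,3H)\times[0,3P)$. Give $\zeta_{\alpha\ell}$ the cost $|\ell|^2/3-2\langle\ell,\sigma_\alpha\rangle$. The term indexed by $\ell$ in $\phi_R(t_{\alpha\beta\gamma})$ costs $|\ell-\sigma|^2-|\sigma|^2$, so the unique cheapest term has $\ell=\sigma$. The cheapest terms of distinct generators use disjoint sets of variables. Hence the images of distinct monomials have distinct nonzero cheapest terms, and $\phi_R$ is injective. $\square$

## 3 Main results

In each of the settings (S), (P), (G), let $\Delta(q,n,r)$ be the least degree of an equation for rank $r$, or $\infty$ if there is none.

**Theorem 3.1** (Degree Jump)**.** *For every $0<\varepsilon<\frac12$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that the following hold in each of the three settings.*

*(a) If $q=2p+1\ge3$ and $1\le r\le\tau_qn-3q$, then $r+1\le\Delta(q,n,r)\le\binom{2p}pr+1$.*

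*(b) If $q^2\le\varepsilon r/20$ and $r\ge(\tau_q+\varepsilon)n$, then $\Delta(q,n,r)\ge c_\varepsilon r^2/q$.*

*(c) If $q^2\le\varepsilon r/20$ and $r\le(\frac12-\varepsilon)qn$, then $\Delta(q,n,r)\le C_\varepsilon r^2/q$.*

For example, take $q=5$ and $r=\lfloor\alpha n\rfloor$ with $\alpha$ fixed. The least degree is $\Theta(n)$ for $0<\alpha<5/3$ and $\Theta(n^2)$ for $5/3<\alpha<5/2$. The new part of the theorem is (b). Part (a) comes from [LW], and (c) is the counting argument of [KV20] with suitable parameters. For even $q$, parts (b) and (c) still hold, but we do not claim that $\tau_q$ is the exact threshold.

*Proof.* (a) The lower bound is (F2). The matrix $M(T;p)$ of [LW] is linear in the entries $T_{i,j+q,k+q}$ with $i\le q$, and has rank at most $\binom{2p}p$ on any rank-1 term. By [LW, Theorem 3.1], its rank on a generic symmetric tensor with $r+1$ terms is $(r+1)\binom{2p}p$, provided $r+1\le\tau n-(6p+2)$. This condition is our hypothesis. So some minor of size $r\binom{2p}p+1$ is an equation for rank $r$. For (P) and (G), apply the same theorem in dimension $n+q$.

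(b) *Setting (P).* Put $n'=\lfloor r/(\tau+\varepsilon)\rfloor$, so that $n'\ge\max(n,r/5)$. Choose $\delta\le\delta_0$ with $C\psi(\delta)\le\varepsilon/2$. By (F1) and Lemma 2.7, every equation has degree greater than $\delta n'^2/q$. This step does not use the bound on $q$.

*Setting (G).* Keep $n'$ and $\delta$, and choose $\theta\le\theta_0$, depending only on $\varepsilon$, with $(\tau+\varepsilon/2)(1+5\theta)\le\tau+\varepsilon$. Suppose $f$ is a homogeneous equation of degree $D\le cn'^2/q$, where $c=\min(\delta,\theta^6)$. Then $n'\ge\theta^{-3}$ and $D\le\theta^4n'^2$.

View $f$ as a polynomial in the off-diagonal blocks of a tuple in $U_{2n'}$. It is an equation for rank $r$ there. By the last statement of Lemma 2.4, the module it generates contains an HWV with at most $N=\lfloor(1+5\theta)n'\rfloor$ rows. This HWV is an equation for rank $r$ on $U_N$. But $r\ge(\tau+\varepsilon/2)N$ and $qD\le\delta N^2$, contradicting Lemma 2.7.

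*Setting (S).* Let $f$ be an equation. Fix the entries with at least two indices in $[q]$ so that $f$ remains a nonzero polynomial $g$ in the other permitted entries. Those other entries form a tuple in $U_{n-q}$.

The fixed entries form a cubic that is a sum of $\binom{q+1}2$ terms $v^2w$, with $v,w$ linear forms. Each such term is a limit of sums of two cubes. Also, for $a=(\gamma^2z,y/\gamma)$, the permitted entries of $a^{\otimes3}$ tend to $z\otimes yy^\top$ as $\gamma\to0$, with zeros in the fixed positions. Hence $g$ is an equation in setting (P) for rank

$$r-q(q+1)\ge(1-\varepsilon/10)r\ge(\tau+\varepsilon/2)n.$$

Now apply the result for (P) with $\varepsilon/2$.

(c) In (P) and (G), restrict to the format $q\times N\times N$, where $N=\lceil r/((\frac12-\varepsilon)q)\rceil\le n$. This format has $K$ coordinates, with $K=qN(N+1)/2$ or $K=qN^2$ respectively. The components have $r(N+q)$ or $r(2N+q)$ coordinates. Since $q^2\le\varepsilon r$, we have $q\le\varepsilon N/2$, so these numbers are at most $(1-\varepsilon)K$.

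For $D\ge K$, the polynomials of degree at most $D$ in the entries form a space of dimension at least $(D/K)^K$. Substituting a symbolic rank-$r$ tensor maps them to polynomials of degree at most $3D$ in the components. That space has dimension at most $(21D/K)^{(1-\varepsilon)K}$. So the substitution has a nonzero kernel when

$$D=\lceil21^{1/\varepsilon}\rceil K=O_\varepsilon(r^2/q).$$

In (S), the hypotheses give $q\le\varepsilon n/40$, and thus $r\le(\frac12-\frac\varepsilon2)q(n-q)$. Apply the argument for (P), with $\varepsilon/2$, to the entries $T_{i,j+q,k+q}$. $\square$

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1(b). Let $M(T)$ be any matrix whose entries are polynomials of degree at most $d$ in the permitted entries of $T$. Let $\rho_r$ be its rank on a generic sum of $r$ rank-1 terms. If $\rho_{r+1}\ne\rho_r$, then $d(\rho_r+1)\ge c_\varepsilon r^2/q$.*

*Proof.* We have $\rho_{r+1}>\rho_r$, so some minor of size $\rho_r+1$ is an equation for rank $r$. $\square$

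No additivity of rank is assumed in this corollary. Finally, we drop the restriction on the slices.

**Theorem 3.3** (All Slices)**.** *For $r>2n$, every equation for rank $r$ on symmetric $n\times n\times n$ tensors has degree at least $(r-2n)^{5/4}/32$.*

With Theorem 3.1(a), this shows that equations of degree $O(n)$ exist at rank $\lfloor\alpha n\rfloor$ for every fixed $\alpha<2$ and for no fixed $\alpha>2$. For fixed $\alpha>2$, taking $q$ of order $\sqrt n$ in Theorem 3.1(c) gives equations of degree $O(n^{3/2})$. We do not determine the exponent between $5/4$ and $3/2$ in this unrestricted setting.

*Proof.* Put $s=r-2n$. We may assume $s\ge4$, since the bound is less than $1$ otherwise. Put $u=\lfloor s/4\rfloor\ge s/7$ and $t=2n+2u$.

Let $f$ be an equation of degree $D$. Take the part of $f(T+\sum_{\ell\le t}(a^{(\ell)})^{\otimes3})$ of lowest degree in $T$. Let $G(a;T)$ be a nonzero component of this part that is homogeneous in each $a^{(\ell)}$, of degree $d_\ell$. Then $\sum d_\ell\le3D$. As in Lemma 2.3, the set $I$ of the $2n+u$ smallest degrees satisfies $\sum_Id_\ell^2\le9D^2/(4u)$, and $G$ is killed by differentiation in $T$ along each derivative of $(a^{(\ell)})^{\otimes3}$.

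Fix $k\in[n]$. Write $T$ as a cubic form $x_k\cdot x^\top Qx+T'(x)$, where $T'$ does not involve $x_k$. The derivative of $\langle a,x\rangle^3$ in $a_k$ is $3x_k\langle a,x\rangle^2$. Therefore $M_\ell G=0$, with $y^{(\ell)}=a^{(\ell)}$. Lemma 2.2 with $J=\emptyset$ gives

$$\deg_QG\le h:=\frac{9D^2}{8u^2}.$$

So the index $k$ occurs at most $3h$ times in the $T$-variables of any monomial of $G$.

For $g\in GL_n$, the polynomial $G(ga;gT)$ is the corresponding component for $f\circ g$, so it satisfies the same bound. Thus the coefficients of $G$ generate a $GL_n$-module whose weights have all entries at most $3h$. Its nonzero elements are equations for rank $r-t\ge s/2$. Applying Lemma 2.8 to an HWV of this module gives $s/2<18(3h)^2$, that is, $h>\sqrt s/18$. Hence

$$D>\tfrac29\,u\,s^{1/4}\ge\tfrac2{63}\,s^{5/4}>\frac{s^{5/4}}{32}.\qquad\square$$

## References

[BI13] Peter Bürgisser and Christian Ikenmeyer. Explicit lower bounds via geometric complexity theory. *STOC*, 2013.

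[Buc26] Jarosław Buczyński. Cactus barriers. arXiv:2602.11309, 2026.

[DM26] Matěj Doležálek and Mateusz Michałek. Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus. arXiv:2602.12762, 2026.

[Dra08] Jan Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212, 2008.

[EGOW18] Klim Efremenko, Ankit Garg, Rafael Oliveira, and Avi Wigderson. Barriers for rank methods in arithmetic complexity. *ITCS*, 2018.

[ET41] Paul Erdős and Pál Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

[FR04] Marc Fortin and Christophe Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire*, 52, 2004.

[HIL13] Jonathan D. Hauenstein, Christian Ikenmeyer, and J. M. Landsberg. Equations for lower bounds on border rank. *Experimental Mathematics*, 22, 2013.

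[How95] Roger Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. *The Schur Lectures (1992)*, Israel Mathematical Conference Proceedings 8, 1995.

[KMW24] Pravesh K. Kothari, Ankur Moitra, and Alexander S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344, 2024. Also in *FOCS*, 2025.

[KV20] Mrinal Kumar and Ben Lee Volk. A polynomial degree bound on equations for non-rigid matrices and small linear circuits. arXiv:2003.12938, 2020.

[LM04] J. M. Landsberg and Laurent Manivel. On the ideals of secant varieties of Segre varieties. *Foundations of Computational Mathematics*, 4, 2004.

[LO13] J. M. Landsberg and Giorgio Ottaviani. Equations for secant varieties of Veronese and other varieties. *Annali di Matematica Pura ed Applicata*, 192, 2013.

[Lov26] Benjamin Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.

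[LW] Yu Luo and Alexander S. Wein. Symmetric extension of overcomplete tensor decomposition via Koszul–Young flattenings. Manuscript.

[OO97] Andrei Okounkov and Grigori Olshanski. Shifted Schur functions. *Algebra i Analiz*, 9, 1997.
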